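# Short Proofs for Evolutionary Equilibria of Continuous-time Finite-state Mean Field Games with Discounted Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field games in which players move through finitely many states, collect discounted rewards, and occasionally revise their policies. Pedroso, Agazzi, Heemels, and Salazar proved that mixed stationary Nash equilibria (MSNE) are rest points under imitative, excess payoff, and pairwise comparison protocols, and that the converse holds for pairwise comparison protocols. We prove this theorem directly, obtaining the converse from one mass balance. For continuous rewards, existence of an MSNE then follows at once from Brouwer's theorem. If, in addition, every policy induces an irreducible chain, we also recover their two stability theorems. In particular, under imitative, separable excess payoff, and pairwise comparison protocols, relative entropy is a smooth strict Lyapunov function near every strict MSNE. Payoffs follow the standard convention that the reward of the first decision is counted, and an example shows that this convention is needed.

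## I. Introduction

In a large population, an equilibrium is a credible prediction when simple individual adjustments stop there and restore it after a disturbance. For static games, the theory of revision protocols makes both requirements precise [2]. In a dynamic game, each player also carries a state. A population could then be at rest merely because state transitions and policy revisions offset each other, and an evolutionary analysis has to decide whether this happens.

Stationary equilibria of finite-state mean field games were studied in [3], and evolutionary dynamics for a randomized policy shared by all players of a type were proposed in [4]. Pedroso, Agazzi, Heemels, and Salazar let each player revise their own deterministic policy, first with average payoffs [5] and then with discounted payoffs [1]. The central result of [1] relates the rest points of these dynamics to mixed stationary Nash equilibria (MSNE). It is accompanied by theorems on existence and stability. Grassi [6] examines the finite-population approximation of the model. We know of no simpler proofs of the discounted-payoff theorems than those in [1], and we compare with these.

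> State transitions do not change the total mass on a policy, and dynamic programming supplies a policy that is optimal from every state. Under pairwise comparison, nobody abandons that policy. At rest, therefore, nobody adopts it, so every player is already optimizing.

This paper makes three simplifications. First, we prove the main theorem [1, Theorems 3 and 4] by the argument just displayed and a direct inspection of the protocols. The original proof uses three positive correlation theorems, the static characterization of rest points, an auxiliary proposition on offsetting flows, and a contradiction in two cases. Summing over states at an optimal policy is a step in one of those cases, and its static ancestor is in [7]. Our observation is that this step can be applied at the outset, which makes the rest unnecessary.

Second, we deduce existence [1, Theorem 2] from the main theorem and one Euler step of the dynamics. This replaces a set-valued construction based on the theorems of Berge and Kakutani.

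Third, we shorten the stability analysis [1, Theorems 5 and 6], which assumes irreducibility. For strict MSNE, [1] combines a nonsmooth Lyapunov function, Dini derivatives, a contraction estimate, and an extension of LaSalle's principle. We differentiate one smooth function and use $\log x\le x-1$.

All five statements are obtained in full, for any number of classes and with protocols that may differ between classes. No result of [1] or of static evolutionary game theory is used without proof. The external tools are the fixed point theorems of Banach and Brouwer and Peano's construction of solutions. The well-posedness and approximation result [1, Theorem 1] is neither used nor reproved.

### A. Notation

We write $[C]=\{1,\dots,C\}$. Inequalities between vectors are entrywise, $e_u$ is a coordinate vector, and $|\sigma|=\sum_u\sigma_u$ for $\sigma\ge0$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. The class superscript $c$ is omitted while a single class is under discussion.

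## II. Model

This section recalls the mean field model of [1].

### A. Mean Field Game

- *Population:* There are $C$ classes, and class $c$ has mass $m^c>0$.
- *States and actions:* Class $c$ has a finite state set $\mathcal S^c$ and a nonempty finite action set $\mathcal A^c(s)$ at each state $s$.
- *State transitions:* Players act at rate $R^c_{\rm d}>0$. Action $a$ moves a player from $s$ to $s'$ with probability $\phi^c(s'|s,a)$.
- *Policies:* The set $\mathcal U^c_{\rm D}$ consists of all maps $u$ with $u(s)\in\mathcal A^c(s)$ for every $s$. Policy $u$ has transition matrix $P^c_u(s,s')=\phi^c(s'|s,u(s))$.
- *Distributions:* The compact convex set $X$ consists of the arrays $\mu^c[s,u]\ge0$ with $\sum_{s,u}\mu^c[s,u]=m^c$ for every $c$. The total mass on $u$ is $\mu^c[\mathcal S^c,u]=\sum_s\mu^c[s,u]$. The state-action distribution is $\mu^c_{\mathcal S\times\mathcal A}[s,a]=\sum_{u:u(s)=a}\mu^c[s,u]$.
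- *Payoffs:* Given single-stage rewards $r^c$ and a discount factor $\beta\in(0,1)$, the payoff of $u$ from $s$ is

$$
F^{c,s}_u(\mu)=\mathbb E\Big[\sum_{k=1}^\infty\beta^k\,r^c\big(s_k,u(s_k),\mu_{\mathcal S\times\mathcal A}\big)\,\Big|\,s_1=s\Big],\tag{1}
$$

where $(s_k)$ is a Markov chain with matrix $P^c_u$. Starting the weights at $\beta^0$ would only rescale the rewards.

> In (1), the reward of the first decision is counted. This agrees with the finite-population payoff of [1] and with the dynamic programming results invoked there. Equation (1) of [1] starts the sum at $k=1$ but labels the initial state $s_0$, so a literal reading would omit that reward. We regard this as an indexing slip: Section VI shows that Theorems 2, 4, and 5 of [1] would otherwise be false.

### B. Evolutionary Decision Model

A player of class $c$ in state $s$ switches from $u$ to $v$ at rate $\rho^c_{uv}(F,\sigma)\ge0$, where

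$$
F=\big(F^{c,s}_w(\mu)\big)_{w\in\mathcal U^c_{\rm D}},\qquad \sigma=\mu^c[s,\cdot].
$$

The map $\rho^c$ is the *revision protocol* of the class. In the following definitions, $\lambda$ and $\tau$ are nonnegative and Lipschitz continuous, and the conditions are required for all values of their arguments.

**Definition 1 (Imitative).** The rates are $\rho_{uv}=\lambda_{uv}(F,\sigma)\sigma_v/|\sigma|$, with $\rho=0$ if $\sigma=0$, and for all $u,v,w$,

$$
F_u\ge F_v\iff\lambda_{wu}-\lambda_{uw}\ge\lambda_{wv}-\lambda_{vw}.
$$

**Definition 2 (Excess payoff).** The rates are $\rho_{uv}=\tau_v(\hat F)$, where $\hat F_v=F_v-\sigma^\top F/|\sigma|$, with $\hat F=0$ if $\sigma=0$. The map $\tau$ is *acute*: $\tau(z)^\top z>0$ whenever $z$ has a positive entry. The protocol is *separable* if each $\tau_v(z)$ depends only on $z_v$.

**Definition 3 (Pairwise comparison).** The rates are $\rho_{uv}=\tau_{uv}(F)$, and $\tau_{uv}(F)>0$ if and only if $F_v>F_u$.

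The *net flow* from $v$ to $u$ at state $s$ is

$$
j^{c,s}_{vu}(\mu)=\sigma_v\,\rho^c_{vu}(F,\sigma)-\sigma_u\,\rho^c_{uv}(F,\sigma).\tag{2}
$$

The evolutionary dynamics $\dot\mu=f(\mu)$ are given, in each class, by

$$
f_{s,u}(\mu)=\underbrace{R_{\rm d}\Big(\sum_{s'}\mu[s',u]P_u(s',s)-\mu[s,u]\Big)}_{f^{\rm d}_{s,u}(\mu)}+\underbrace{\sum_v j^s_{vu}(\mu)}_{f^{\rm r}_{s,u}(\mu)}.\tag{3}
$$

A *rest point* is a zero of $f$ in $X$. Since $P_u$ is stochastic, the terms $f^{\rm d}_{s,u}$ sum to zero over $s$, and hence

$$
\sum_s f_{s,u}(\mu)=\sum_{s,v}j^s_{vu}(\mu).\tag{4}
$$

### C. Assumptions

The main theorem requires no further assumption. For existence and stability we use the following one.

**Assumption 1.** Each reward $r^c(s,a,\cdot)$ is continuous.

This is weaker than the Lipschitz condition of [1]. The bound in [1] on switch rates in terms of a revision clock is not needed, because that clock does not appear in (3).

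Under Assumption 1, the payoffs are continuous and the rates in Definitions 1–3 are bounded on $X$. The rates are continuous except possibly at $\sigma=0$, where their factors in (2) vanish. Thus $f$ is continuous. If $K$ exceeds $R^c_{\rm d}+\sum_v\rho^c_{uv}$ on $X$ for all $c,s,u$, then

$$
f_{s,u}(\mu)+K\mu[s,u]\ \ge\ R_{\rm d}\sum_{s'}\mu[s',u]P_u(s',s)\ \ge\ 0.\tag{5}
$$

Also, (4) sums to zero over $u$, because $j^s_{vu}=-j^s_{uv}$. Consequently,

$$
\mu+\delta f(\mu)\in X\qquad\text{for all }\mu\in X,\ 0\le\delta\le1/K.\tag{6}
$$

In particular, Euler polygons with small steps stay in $X$, so Peano's construction gives a solution $[0,\infty)\to X$ from every initial point. We call any such solution a *trajectory*. Uniqueness is never used.

## III. Solution Concept

The equilibrium notion of [1] asks that every player optimize from their current state and that the users of each policy be in steady state.

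**Definition 4 (MSNE).** A distribution $\mu\in X$ is an MSNE if, for all $c$, $s$, and $u$,

$$
\mu^c[s,u]>0\ \Longrightarrow\ F^{c,s}_u(\mu)=\max_vF^{c,s}_v(\mu),\tag{7}
$$

$$
\mu^c[s,u]=\sum_{s'}\mu^c[s',u]P^c_u(s',s).\tag{8}
$$

Condition (8) says exactly that $f^{\rm d}(\mu)=0$.

## IV. MSNE and Evolutionary Equilibria

### A. Equivalence

The following is the main theorem. Its two parts are Theorems 3 and 4 of [1].

**Theorem 1.** *Let $\mu\in X$.*

*(i) Suppose that each class uses an imitative, excess payoff, or pairwise comparison protocol. If $\mu$ is an MSNE, then it is a rest point of (3).*

*(ii) Suppose that each class uses a pairwise comparison protocol. If $\mu$ is a rest point of (3), then it is an MSNE.*

*Proof.* See Appendix A. ∎

### B. Existence

Definition 4 involves no protocol, so we are free to choose one and look for a rest point. This gives Theorem 2 of [1]. The device goes back to Nash [8], and Hofbauer [9] discusses its connection with game dynamics.

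**Theorem 2.** *Under Assumption 1, the game has an MSNE.*

*Proof.* See Appendix B. ∎

## V. Evolutionary Stability of MSNE

As in [1], the stability results require irreducibility.

**Assumption 2.** Every matrix $P^c_u$ is irreducible.

Neighborhoods are relative to $X$, and $\operatorname{int}(X)$ consists of the distributions whose entries are all positive. A rest point is *Lyapunov stable* if trajectories that start sufficiently near it remain in any prescribed neighborhood. It is *locally asymptotically stable* if, in addition, all trajectories that start sufficiently near it converge to it.

### A. Instability of non-MSNE rest points

Imitation can come to rest away from equilibrium, because a policy that nobody uses cannot be copied. The next result, Theorem 5 of [1], shows that such rest points are unstable.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let each class use an imitative or pairwise comparison protocol. A rest point that is not an MSNE is not Lyapunov stable, and it is not the limit of any trajectory starting in $\operatorname{int}(X)$.*

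*Proof.* See Appendix C. ∎

### B. Local evolutionary stability of strict MSNE

**Definition 5 (Strict MSNE).** An MSNE $\mu^\star$ is *strict* if, in every class, each policy $u$ with positive total mass satisfies $F^{c,s}_u(\mu^\star)>F^{c,s}_v(\mu^\star)$ for all $s$ and all $v\ne u$.

At a strict MSNE, each class uses a single policy $u^c$. By (8) and Assumption 2, the masses $\pi^c_s=\mu^{\star c}[s,u^c]$ are all positive. The relative entropy

$$
H(\mu)=\sum_{c\in[C]}\sum_{s\in\mathcal S^c}\pi^c_s\log\frac{\pi^c_s}{\mu^c[s,u^c]}
$$

is therefore smooth near $\mu^\star$, and $H(\mu^\star)=0$. We write $\dot H=\nabla H^\top f$. The last assertion below is Theorem 6 of [1].

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let each class use an imitative, separable excess payoff, or pairwise comparison protocol. If $\mu^\star$ is a strict MSNE, then $H>0$ and $\dot H<0$ at every $\mu\neq\mu^\star$ in a neighborhood of $\mu^\star$. Consequently, $\mu^\star$ is locally asymptotically stable.*

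*Proof.* See Appendix D. ∎

> Relative entropy is the classical Lyapunov function for the replicator dynamics [10], and it is nonincreasing along Markov chains [11]. It suits the present problem because, near $\mu^\star$, neither of the two terms in (3) can increase it. No estimate has to weigh one against the other.

## VI. Illustrative Example

Consider one class of unit mass with states $1$ and $2$, and let $\beta=1/2$. State $2$ has one action, which pays $0$ and leads to state $1$. In state $1$, action $a$ pays $15$ and leads to state $2$, while action $b$ pays $10$ and leads to each state with probability $1/2$. We name the two policies after these actions. Both are irreducible.

By (1), the payoffs from states $1$ and $2$ are $F_a=(10,5)$ and $F_b=(8,4)$. For the protocol $\rho_{uv}=\max(0,F_v-F_u)$, identity (4) reads

$$
\tfrac{\rm d}{{\rm d}t}\mu[\mathcal S,a]=2\mu[1,b]+\mu[2,b].
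$$

A rest point thus has no mass on $b$. The only one is $\mu[1,a]=\mu[2,a]=1/2$, which is a strict MSNE.

Now condition on $s_0=s$ in (1), so that the first reward is omitted. The payoffs become $P_aF_a=(5,10)$ and $P_bF_b=(6,8)$, and neither policy is optimal from both states. By (8), a policy used at an MSNE has mass in both states, so no MSNE exists. However, (3) is now the forward equation of an irreducible chain on the four state-policy pairs, and it has a globally asymptotically stable rest point. Theorems 1(ii), 2, and 3 would therefore all fail under this reading.

## VII. Conclusion

The relation between MSNE and rest points follows from the signs of the net flows and from the mass balance of one optimal policy per class. For continuous rewards, existence is a corollary. Under irreducibility and for the protocols specified in Theorems 3 and 4, the same balance shows that non-MSNE rest points are unstable, and relative entropy shows that strict MSNE are stable. The stability of non-strict MSNE, raised in [1], is not addressed by these arguments.

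## Appendix

### A. Proof of Theorem 1

We first prove two classical facts. The first comes from dynamic programming [12, Chap. 6].

**Lemma 1.** *Fix $\mu\in X$ and a class. There is a policy $u^\star$ such that, for every policy $v$, the gap $d_v(s)=F^s_{u^\star}(\mu)-F^s_v(\mu)$ satisfies $d_v\ge\beta P_vd_v\ge0$.*

*Proof.* Let $r_v(s)=r(s,v(s),\mu_{\mathcal S\times\mathcal A})$ and $T_vW=\beta(r_v+P_vW)$. Each $T_v$ is a $\beta$-contraction in the maximum norm, and by (1) its fixed point is $(F^s_v(\mu))_s$. The entrywise maximum $\max_vT_v$ is also a $\beta$-contraction. Let $W$ be its fixed point. Since $(T_vW)(s)$ depends on $v$ only through $v(s)$, one policy $u^\star$ attains the maximum at every state, so $W=(F^s_{u^\star}(\mu))_s$. Subtracting the fixed point equation of $T_v$ from $W\ge T_vW$ gives $d_v\ge\beta P_vd_v$. Iterating gives $d_v\ge\beta^kP_v^kd_v\to0$. ∎

The second is known from static games [2, Chap. 5]. The perturbation in its proof is a variant of an argument of Sandholm [13].

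**Lemma 2.** *For any protocol in Definitions 1–3, if $\sigma$ is supported on maximizers of $F$, then all net flows (2) vanish.*

*Proof.* We may assume $\sigma\ne0$.

*Pairwise comparison.* All rates out of a maximizer are zero.

*Imitative.* Taking $w=v$ in Definition 1 gives $F_u\ge F_v\iff\lambda_{vu}\ge\lambda_{uv}$ for all $u,v$. Hence

$$
j_{vu}=\frac{\sigma_u\sigma_v}{|\sigma|}(\lambda_{vu}-\lambda_{uv}),\qquad\operatorname{sgn}(\lambda_{vu}-\lambda_{uv})=\operatorname{sgn}(F_u-F_v).\tag{9}
$$

If $\sigma_u\sigma_v>0$, then $F_u=F_v$. Thus $j_{vu}=0$ in every case.

*Excess payoff.* Acuteness implies

$$
z\le0,\quad z_u=0,\quad v\ne u\quad\Longrightarrow\quad\tau_v(z)=0.\tag{10}
$$

Indeed, for $\varepsilon>0$ the vector $y=z+\varepsilon^2e_u-\varepsilon e_v$ has a positive entry, so $0<\tau(y)^\top y\le\varepsilon^2\tau_u(y)-\varepsilon\tau_v(y)$. Divide by $\varepsilon$ and let $\varepsilon\to0$ to obtain (10). If $\sigma_u>0$, then $\hat F\le0$ and $\hat F_u=0$, so all rates out of $u$ are zero. ∎

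We now prove the theorem. If $\mu$ satisfies (7), then $f^{\rm r}(\mu)=0$ by Lemma 2, so $\mu$ is a rest point if and only if it satisfies (8). This proves (i), and it reduces (ii) to checking (7).

Let $\mu$ be a rest point, fix a class that uses pairwise comparison, and take $u^\star$ from Lemma 1. All rates out of $u^\star$ vanish, so (4) becomes

$$
0=\sum_{s,v}\mu[s,v]\,\tau_{vu^\star}\big(F^s(\mu)\big).
$$

Every term is nonnegative and hence zero. Therefore $\mu[s,v]>0$ implies $F^s_v(\mu)\ge F^s_{u^\star}(\mu)=\max_wF^s_w(\mu)$, which is (7) for this class. ∎

### B. Proof of Theorem 2

Give every class the pairwise comparison protocol $\rho_{uv}=\max(0,F_v-F_u)$ of Smith [14]. By (6), the continuous map $\mu\mapsto\mu+f(\mu)/K$ sends the nonempty compact convex set $X$ into itself. Brouwer's theorem gives a fixed point. It is a rest point, and hence an MSNE by Theorem 1(ii). ∎

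### C. Proof of Theorem 3

As in [1] and in the static theory [2, Chap. 8], we show that the mass on an optimal policy grows exponentially near the rest point.

Let $\mu^\star$ be a rest point that is not an MSNE. By Appendix A, condition (7) fails in some class. That class is imitative, since the last paragraph of Appendix A applies to each pairwise comparison class separately. Take $u^\star$ from Lemma 1 for this class at $\mu^\star$. There is a policy $v$ such that $\mu^\star[s,v]>0$ and $d_v(s)>0$ at some state $s$.

By (5) with $f(\mu^\star)=0$, positivity of $\mu^\star[\cdot,v]$ spreads forward along the transitions of $P_v$. By Lemma 1, positivity of $d_v$ spreads backward along them. Irreducibility makes both positive at every state.

For $\mu$ near $\mu^\star$, equation (9) gives

$$
f^{\rm r}_{s,u^\star}(\mu)=\mu[s,u^\star]\,G_s(\mu),\qquad G_s(\mu)=\sum_w\frac{\mu[s,w]}{|\mu[s,\cdot]|}(\lambda_{wu^\star}-\lambda_{u^\star w}),
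$$

with $\lambda$ evaluated at $(F^s(\mu),\mu[s,\cdot])$. At $\mu^\star$, all terms of $G_s$ are nonnegative and the term $w=v$ is positive. By continuity, there are $\kappa>0$ and a neighborhood $O$ of $\mu^\star$ on which $G_s\ge\kappa$ for all $s$. By (4), the mass $x=\mu[\mathcal S,u^\star]$ satisfies $\dot x\ge\kappa x$ in $O$.

By (5), $\dot x\ge-Kx$ everywhere, so $x$ stays positive along a trajectory from $\operatorname{int}(X)$. Since $x$ is bounded, such a trajectory cannot remain in $O$ from any time onward. Thus it does not converge to $\mu^\star$. Interior points lie arbitrarily near $\mu^\star$, so $\mu^\star$ is not Lyapunov stable. ∎

### D. Proof of Theorem 4

Fix a class, and write $u=u^c$ and $h_s=\mu[s,u]/\pi_s$. The class contributes $H^c=-\sum_s\pi_s\log h_s$ to $H$. Since $\log x\le x-1$, with equality only at $x=1$,

$$
H^c\ge\sum_s\pi_s(1-h_s)=m^c-\mu[\mathcal S,u]\ge0.
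$$

Moreover, $H^c=0$ forces $h\equiv1$, that is, $\mu^c=\mu^{\star c}$. The derivative satisfies

$$
-\dot H^c=\sum_s\frac{f^{\rm d}_{s,u}}{h_s}+\sum_s\sum_{v\ne u}\frac{j^s_{vu}}{h_s}.\tag{11}
$$

*State transitions.* By (8), the matrix $q_{s's}=\pi_{s'}P_u(s',s)$ has row sums and column sums both equal to $\pi$. Therefore

$$
\sum_s\frac{f^{\rm d}_{s,u}}{h_s}=R_{\rm d}\sum_{s',s}q_{s's}\Big(\frac{h_{s'}}{h_s}-1\Big)\ge R_{\rm d}\sum_{s',s}q_{s's}(\log h_{s'}-\log h_s)=0.
$$

Equality requires $h_{s'}=h_s$ whenever $q_{s's}>0$. By irreducibility, $h$ is then constant.

*Revisions.* For all $s$ and all $v\ne u$, the inequalities $\mu[s,u]>0$, $F^s_v<F^s_u$, and $\hat F^s_v<0$ hold at $\mu^\star$, and hence on a neighborhood of it. On that neighborhood,

$$
\operatorname{sgn}j^s_{vu}=\operatorname{sgn}\mu[s,v]\qquad(v\ne u).\tag{12}
$$

For pairwise comparison this follows from Definition 3, and for imitation from (9). For a separable excess payoff protocol, (10) gives $\tau_v(\hat F^s)=\tau_v(\hat F^s_ve_v)=0$ for all $v\ne u$, so $j^s_{vu}=\mu[s,v]\tau_u(\hat F^s)$. If $\mu[s,v]>0$, then $\hat F^s_u>0$, and acuteness gives $\tau_u(\hat F^s)>0$. This proves (12).

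Both sums in (11) are thus nonnegative. If both vanish, then $h$ is constant and all the mass of the class is on $u$, so $h\equiv1$. Summing over the classes gives $H>0$ and $\dot H<0$ at every $\mu\ne\mu^\star$ near $\mu^\star$.

Lyapunov's usual argument finishes the proof. Let $B$ be any sufficiently small closed ball about $\mu^\star$. A trajectory that starts in $B$ with $H<\inf_{X\cap\partial B}H$ never leaves $B$, which gives stability. Along it, $H$ decreases to zero, because $\dot H$ is bounded above by a negative constant on each compact set $X\cap B\cap\{H\ge\varepsilon\}$ with $\varepsilon>0$. Hence the trajectory converges to $\mu^\star$. ∎
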